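\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\T}{^{\intercal}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\mle}{\widehat W_\eps}

\title{On the condition number and convergence rate for multi-class logistic regression as label smoothing is removed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothing the labels by an amount $\eps>0$ guarantees that multi-class logistic regression has a maximum likelihood estimate. We ask how the condition number of the Hessian at this estimate grows as $\eps\to0$, and how much of the growth can be removed by changing the contrasts that code the classes. For every design matrix of full rank we find the exact order in $\eps$ of each eigenvalue and of the best condition number over all codings. Arbitrarily large powers of $1/\eps$ occur. For almost every design, with or without an intercept, the answer is much simpler. In a fixed coding the condition number stays bounded under overlap and also under complete separation, and it has order $1/\eps$ under quasi-complete separation. An explicit coding keeps it bounded in all three cases. For such designs, gradient descent started at the origin, with the coding updated at each step, finds the estimate to accuracy $\xi$ in $O(\log(1/\eps)+\log(1/\xi))$ steps.
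\end{abstract}

\section{Introduction}

A dataset for multi-class logistic regression either overlaps, is completely separated, or is quasi-completely separated. The maximum likelihood estimate (MLE) exists only in the first case \cite{silvapulle,albert}; see \cite{sablica} for a recent general treatment. Nwaigwe and Rychlik \cite{nr} showed that the distinction disappears when the labels are smoothed, so that each sample gives positive probability to each class. The MLE then always exists. To study gradient descent they wrote the weights as $W=KS$, where the matrix $K$ codes the classes by contrasts, and estimated the condition number of the Hessian for two choices of $K$. Their upper estimates have a fitted probability in the denominator. On completely separated data with smoothing level $\eps$, these estimates grow at least as fast as $1/\eps$.

Later work treats neighboring problems. Guo et al.\ \cite{guo} compare condition numbers with and without smoothing in a model where the features are free variables. Beck, Bar-Sinai and Levi \cite{beck} relate the smoothed estimate to Fisher's discriminant for Gaussian data, and find a training delay that diverges as the regularization vanishes. For hard labels, the divergence of gradient descent is described in \cite{soudry,ji}, and the extreme eigenvalues of the Hessian far out along a separating direction are estimated in \cite{tarmoun}. Large or adaptive steps reduce the hard-label loss very quickly on separated data \cite{nacson,axiotis,musat}, but there is then no finite minimizer to locate. Approximation of the Hessian by one Kronecker product is a standard device \cite{bohning,martens}. We know of no result that determines the conditioning at the smoothed MLE of a given dataset as $\eps\to0$, or that shows a Kronecker approximation to be accurate uniformly in $\eps$.

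One would like to smooth as little as possible. We therefore ask whether weak smoothing makes the problem ill-conditioned and, if so, whether a better $K$ repairs it. Theorems~\ref{thm:eig} and~\ref{thm:best} answer both questions for every design. The exponents are read from a linear program, and they can be arbitrarily large. Our main result, Theorem~\ref{thm:main}, concerns almost every design, with arbitrary labels. The order of the condition number is then as follows.
\begin{center}
\begin{tabular}{lccc}
 & overlap & quasi-complete separation & complete separation\\ \hline
any fixed $K$ & $1$ & $1/\eps$ & $1$\\
an explicit $K_\eps$ & $1$ & $1$ & $1$
\end{tabular}
\end{center}
Thus complete separation does no harm, although the MLE diverges and the Hessian tends to zero. In the remaining bad case the growth is removed by acting on the classes alone, without preconditioning the features. Theorem~\ref{thm:gd} turns this into a global convergence rate.

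\section{Notation and setup}

There are $C\ge2$ classes. The design $X$ is a $D\times N$ matrix of rank $D$ with nonzero columns $x_1,\dots,x_N$, and sample $n$ has label $c_n$. Standard basis vectors are written $e_j$. Fix a $C\times N$ matrix $P$ whose columns $p^{(n)}$ are probability vectors with positive entries. For $0<\eps\le1$ the targets are
\[
t^{(n)}=(1-\eps)e_{c_n}+\eps p^{(n)}.
\]
Ordinary label smoothing is the case $p^{(n)}_j=1/C$. For a $C\times D$ matrix $W$ with rows $w_1,\dots,w_C$, let $y^{(n)}$ be the softmax of $Wx_n$, and put
\[
L_\eps(W)=-\sum_{n,j}t^{(n)}_j\log y^{(n)}_j .
\]
The same formula defines the hard-label loss $L_0$. We work on $Z=\{W:\ones\T W=0\}$ with the Frobenius inner product and norm. Since the targets are positive and $X$ has rank $D$, the function $L_\eps$ has a unique minimizer $\mle$ on $Z$ \cite[Theorem 3.1]{nr}.

Let $I=\{(n,j):j\ne c_n\}$. For $i=(n,j)\in I$ write
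\[
d_i=e_{c_n}-e_j,\qquad A_i=d_ix_n\T,\qquad m_i(W)=\ip{A_i}{W}=(w_{c_n}-w_j)\cdot x_n,
\]
and $p_i=p^{(n)}_j$, $y_i=y^{(n)}_j$. We call $m_i$ a \emph{margin}. With $B=\sum_ip_iA_i$ we have
\begin{equation}\label{eq:loss}
L_\eps(W)=\sum_n\log\Big(1+\sum_{j\ne c_n}e^{-m_{nj}(W)}\Big)+\eps\ip BW,
\qquad
\nabla L_\eps(W)=\sum_i(\eps p_i-y_i)A_i .
\end{equation}
The Hessian at $W$ is the quadratic form
\[
H_W[V]=\sum_n(Vx_n)\T Q^{(n)}(Vx_n),\qquad Q^{(n)}=\diag(y^{(n)})-y^{(n)}(y^{(n)})\T .
\]
The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide positive constants that depend on $X$, the labels and $P$, but not on $\eps$. No uniformity in $X$ is claimed. We put $\ell=\log(1/\eps)$ and record some background facts.

\begin{enumerate}
\item If $V\in Z$ has all margins zero, then each $Vx_n$ is both parallel and orthogonal to $\ones$. Hence $VX=0$ and $V=0$, so the $A_i$ span $Z$. Lemma~\ref{lem:var} (appendix) gives
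\begin{equation}\label{eq:sandwich}
\sum_{i=(n,j)}y^{(n)}_{c_n}\,y_i\,m_i(V)^2\le H_W[V]\le\sum_iy_i\,m_i(V)^2 .
\end{equation}
In particular $H_W$ is positive definite on $Z$.

\item Let $\mathcal C=\{V\in Z:m_i(V)\ge0\text{ for all }i\}$. Let $I_0$ be the set of $i$ for which $m_i$ vanishes on $\mathcal C$, and let $I_+=I\setminus I_0$. The data \emph{overlap} if $I_+=\emptyset$, are \emph{completely separated} if $I_0=\emptyset$, and are \emph{quasi-completely separated} otherwise. As in \cite{ji}, split $Z$ into $Z_0=\Span\{A_i:i\in I_0\}$ and its orthogonal complement $Z_+\supseteq\mathcal C$. Adding elements of $\mathcal C$ gives $G\in\mathcal C$ with $m_i(G)\ge1$ on $I_+$. For $V\in Z$,
\begin{equation}\label{eq:I0}
m_i(V)\ge0\text{ for all }i\in I_0\quad\Longrightarrow\quad m_i(V)=0\text{ for all }i\in I_0,
\end{equation}
because $V+tG\in\mathcal C$ for large $t$.

\item A \emph{coding} is a $C\times(C-1)$ matrix $K$ with range $\ones^\perp$. It parametrizes $Z$ by $W=KS$, and a gradient step in $S$ is the map
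\begin{equation}\label{eq:step}
W\mapsto W-\eta KK\T\nabla L_\eps(W).
\end{equation}
Let $\kappa(K,\eps)$ be the condition number of the form $S\mapsto H_{\mle}[KS]$. For the best step size, the derivative of \eqref{eq:step} at $\mle$ has spectral radius $(\kappa-1)/(\kappa+1)$.
\end{enumerate}

We have two tasks:
\begin{enumerate}
\item to find the order of $\kappa(K,\eps)$, both for fixed $K$ and for the best $K$ (Sections~\ref{sec:limit}--\ref{sec:cond});
\item to attain a rate independent of $\eps$ from the initial point $W=0$, with no knowledge of $\mle$ (Section~\ref{sec:gd}).
\end{enumerate}

\section{Limit of the MLE}\label{sec:limit}

Consider the linear program
\begin{equation}\label{eq:lp}
\text{minimize }\ip BW\quad\text{subject to }W\in Z_+,\quad m_i(W)\ge1\ \ (i\in I_+).
\end{equation}
The point $G$ is feasible. On the feasible set the objective is a positive combination of all the margins, and these are nonnegative. So the optimal set is nonempty and compact. Let $W^*$ be an optimal point whose list of margins, sorted increasingly, is lexicographically largest. Put
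\[
\alpha_i=m_i(W^*).
\]
Thus $\alpha_i=0$ on $I_0$ and $\alpha_i\ge1$ on $I_+$. Cominetti and San Mart\'in \cite{cominetti} showed that exponential penalties in linear programming select such a lexicographic center. This section adapts their idea to \eqref{eq:loss}.

List the elements of $\{0,1\}\cup\{\alpha_i:i\in I\}$ as $a_0=0<a_1=1<a_2<\cdots$. Define
\[
J_k=\{i:\alpha_i=a_k\},\qquad E_k=\Span\{A_i:\alpha_i\le a_k\},\qquad F_k=E_k\cap E_{k-1}^\perp,
\]
where $E_{-1}=\{0\}$. Then $F_0=Z_0$, and $Z$ is the orthogonal sum of the $F_k$, some of which may be zero. Let $\Pi_k$ be the orthogonal projection onto $F_k$.

\begin{lemma}\label{lem:lp}
We have $B\in E_1$. Moreover, if $0\ne V\in F_k$ and $m_i(V)\ge0$ for all $i\in J_k$, then $k=1$ and $\ip BV>0$.
\end{lemma}

\begin{proof}
If $V\in Z$ is orthogonal to $E_1$, then $W^*\pm tV$ is feasible for small $t$. Hence $\ip BV=0$, which proves $B\in E_1$.

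Let $V$ be as in the second statement. Some $i\in J_k$ has $m_i(V)>0$, since otherwise $V$ would be orthogonal to $E_k$. By \eqref{eq:I0}, $k\ge1$. For small $t>0$, passing from $W^*$ to $W^*+tV$ does not change the margins below $a_k$. The margins equal to $a_k$ do not decrease, one of them increases, and the margins above $a_k$ stay above $a_k$. So $W^*+tV$ is feasible and has a lexicographically larger list. It cannot be optimal, and therefore $\ip BV>0$. Since $B\in E_1$, this forces $k=1$.
\end{proof}

\begin{theorem}[Expansion of the MLE]\label{thm:limit}
The difference $\mle-\ell W^*$ converges as $\eps\to0$, and it is bounded for $0<\eps\le1$.
\end{theorem}

\begin{proof}
Write $W=\ell W^*+U$ and $U_k=\Pi_kU$. For $i=(n,j)$,
\begin{equation}\label{eq:y}
y_i=\eps^{\alpha_i}q_n(\eps,U)e^{-m_i(U)},\qquad
y^{(n)}_{c_n}=q_n(\eps,U):=\Big(1+\sum_{j'\ne c_n}\eps^{\alpha_{nj'}}e^{-m_{nj'}(U)}\Big)^{-1}.
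\end{equation}
Since $\Pi_kA_i=0$ when $\alpha_i<a_k$,
\[
\Psi_k(\eps,U):=\eps^{-a_k}\Pi_k\nabla L_\eps(W)
=\eps^{1-a_k}\Pi_kB-\sum_{i=(n,j):\,\alpha_i\ge a_k}\eps^{\alpha_i-a_k}q_n(\eps,U)e^{-m_i(U)}\Pi_kA_i .
\]
The first term vanishes for $k\ge2$ by Lemma~\ref{lem:lp}. Hence $\Psi=(\Psi_k)_k$ and its derivative in $U$ extend continuously to $\eps=0$, with the convention $0^0=1$.

The number $q_n(0,U)$ depends only on $U_0$, and $\Psi_k(0,U)$ depends only on $U_0,\dots,U_k$. In fact $\Psi_k(0,U)$ is the gradient with respect to $U_k$ of the function $f_k$ given by
\begin{align}
f_0&=\sum_n\log\Big(1+\sum_{j:\,(n,j)\in I_0}e^{-m_{nj}(U_0)}\Big),\label{eq:f0}\\
f_k&=\ip B{U_k}+\sum_{i=(n,j)\in J_k}q_n(0,U_0)\,e^{-m_i(U_0+\dots+U_k)}\qquad(k\ge1).\notag
\end{align}
The vectors $\Pi_kA_i$, $i\in J_k$, span $F_k$. So $f_k$ has a positive definite Hessian in $U_k$; for $k=0$ use Lemma~\ref{lem:var}. By Lemma~\ref{lem:lp}, $f_k$ tends to infinity along every ray in $F_k$. A finite convex function with this property has compact sublevel sets \cite[Section 8]{rockafellar}. Minimizing $f_0,f_1,\dots$ in turn, we obtain $U^*$ with $\Psi(0,U^*)=0$.

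The derivative of $\Psi(0,\cdot)$ at $U^*$ is block triangular with positive definite diagonal blocks, so it is invertible. The implicit function theorem with a continuous parameter gives $U(\eps)\to U^*$ with $\Psi(\eps,U(\eps))=0$ for small $\eps$. Then $\ell W^*+U(\eps)$ is a critical point of $L_\eps$ on $Z$, and so equals $\mle$. Finally, $\mle$ is continuous on $(0,1]$ because the Hessian is positive definite. This gives boundedness.
\end{proof}

\section{Eigenvalue bounds for arbitrary designs}

The case $N=D$ already shows that small eigenvalues need not mean a large condition number. There $y^{(n)}=t^{(n)}$ at the MLE \cite[Lemma 1]{nr}. On $\ones^\perp$ the eigenvalues of $Q^{(n)}$ are at least $\eps p_{\min}$, where $p_{\min}$ is the least entry of $P$, and at most $\tr Q^{(n)}\le2\eps$. So for $K\T K=\Id$, the number $\kappa(K,\eps)$ is at most $2/p_{\min}$ times the condition number of $XX\T$. When $N>D$ the fitted probabilities can be far smaller than the targets, and several scales appear.

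\begin{theorem}[Orders of the eigenvalues]\label{thm:eig}
Uniformly over $0<\eps\le1$ and $W,V\in Z$ with $\norm{W-\mle}\le1$,
\[
y^{(n)}_{c_n}\asymp1,\qquad y_i\asymp\eps^{\alpha_i},\qquad H_W[V]\asymp\sum_k\eps^{a_k}\norm{\Pi_kV}^2 .
\]
In particular, exactly $\dim F_k$ eigenvalues of $H_{\mle}$ on $Z$ have order $\eps^{a_k}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:limit}, $U=W-\ell W^*$ stays in a bounded set. The first two estimates follow from \eqref{eq:y}. Then \eqref{eq:sandwich} gives
\[
H_W[V]\asymp\sum_i\eps^{\alpha_i}m_i(V)^2
\asymp\sum_k\eps^{a_k}\sum_{i:\,\alpha_i\le a_k}m_i(V)^2
\asymp\sum_k\eps^{a_k}\sum_{k'\le k}\norm{\Pi_{k'}V}^2
\asymp\sum_k\eps^{a_k}\norm{\Pi_kV}^2 .
\]
The second and fourth comparisons hold because $\eps^{a_k}$ is nonincreasing in $k$. In the third, the two inner sums are nonnegative quadratic forms that do not depend on $\eps$ and have the same kernel $E_k^\perp$. The last assertion follows from the Courant--Fischer theorem.
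\end{proof}

\section{Eigenvalue bounds for almost every design}

Let $\mathcal X$ be either the space of all $D\times N$ matrices, or, for $D\ge2$, the affine space of those whose first row is $\ones\T$. The second choice is the model with an intercept. We keep the labels and $P$ fixed and regard $A_i$ and $B$ as functions of $X\in\mathcal X$.

\begin{definition}[Regular design]
A design $X\in\mathcal X$ is \emph{regular} if any $D$ of its columns are linearly independent, and every subfamily of $(A_i)_{i\in I}$, with or without $B$ adjoined, has at $X$ the largest rank that it attains on $\mathcal X$.
\end{definition}

Each of these finitely many conditions says that a certain nonzero polynomial on $\mathcal X$ does not vanish. So the regular designs form an open set whose complement has measure zero. There are finitely many labelings, so for a given $P$ almost every $X$ is regular for all of them.

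We first show that no eigenvalue has order below $\eps$. This would be immediate if $B$ were a generic vector, independent of the $A_i$. It is not: $B$ is a prescribed combination of the $A_i$, and the $C-1$ matrices $A_i$ belonging to one sample move together. We use projective transformations to vary the coefficients of this combination. Projective invariance of this kind is familiar in rigidity theory \cite{whiteley}.

\begin{lemma}\label{lem:span}
Let $X$ be regular and $J\subseteq I$. If $B\in\Span\{A_i:i\in J\}$, then this span is $Z$.
\end{lemma}

\begin{proof}
Let $V\in Z$ have rows $v_j$ and satisfy $m_i(V)=0$ for $i\in J$. We must show that $V=0$. Abbreviate $m_{nj}=m_{nj}(V)$ and put $h_n=v_{c_n}\cdot x_n$. For small $u\in\R^D$ define
\[
x_n'=x_n+h_nu,\qquad v_j'=\frac{v_j}{1+u\cdot v_j}.
\]
Then $v_j'\cdot x_n'=h_n+(v_j\cdot x_n-h_n)/(1+u\cdot v_j)$, and therefore
\begin{equation}\label{eq:proj}
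(v_{c_n}'-v_j')\cdot x_n'=\frac{m_{nj}}{1+u\cdot v_j}.
\end{equation}
We claim that for every $n$ and all small $u$,
\begin{equation}\label{eq:psi}
\psi_n(u):=\sum_{j\ne c_n}\frac{p_{nj}\,m_{nj}}{1+u\cdot v_j}=0 .
\end{equation}
The ranks in the definition of regularity are constant near $X$. Hence, at every $X''\in\mathcal X$ near $X$, a matrix orthogonal to all $A_i(X'')$ with $i\in J$ is orthogonal to $B(X'')$.

Without an intercept, take $x_n''=s_nx_n'$ with each $s_n$ near $1$. By \eqref{eq:proj}, the matrix $V'$ with rows $v_j'$ is orthogonal to $A_i(X'')$ for $i\in J$. Thus $0=\ip{B(X'')}{V'}=\sum_ns_n\psi_n(u)$. The $s_n$ vary freely, and \eqref{eq:psi} follows.

With an intercept, let $\zeta\in\R^D$ be near $e_1$, and let $Y_\zeta$ be the identity matrix with its first row replaced by $\zeta\T$. Take
\[
x_n''=\frac{Y_\zeta x_n'}{\zeta\cdot x_n'},\qquad V''=V'Y_\zeta^{-1}.
\]
Then $X''$ lies in $\mathcal X$ and is near $X$. The margins of $V''$ at $X''$ are the numbers \eqref{eq:proj} divided by $\zeta\cdot x_n'$. As before,
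\[
\sum_n\frac{\psi_n(u)}{\zeta\cdot x_n'}=0\qquad\text{for all $\zeta$ near $e_1$.}
\]
Since $D\ge2$ and $u$ is small, no two of the $x_n'$ are parallel. The rational functions $\zeta\mapsto1/(\zeta\cdot x_n')$ thus have poles on distinct hyperplanes and are linearly independent. Again \eqref{eq:psi} follows.

Now evaluate $\psi_n$ at $0$, and differentiate it at $0$ in the direction $x_n$. Since $v_j\cdot x_n=h_n-m_{nj}$, we obtain
\[
\sum_{j\ne c_n}p_{nj}m_{nj}=0,\qquad\sum_{j\ne c_n}p_{nj}m_{nj}(h_n-m_{nj})=0 .
\]
Hence $\sum_jp_{nj}m_{nj}^2=0$. The entries of $P$ are positive, so all margins of $V$ vanish and $V=0$.
\end{proof}

Next we identify $Z_+$. Separation between clusters of classes was studied by Lesaffre and Albert \cite{lesaffre} under the name of partial separation. The following lemma shows that a regular design admits no other kind of quasi-complete separation. Its first step, differentiating a linear dependence, is modeled on the stress argument of Connelly \cite{connelly}.

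\begin{lemma}\label{lem:blocks}
Let $X$ be regular. There is a partition of the classes into blocks such that a pair $(n,j)\in I$ lies in $I_0$ exactly when $j$ is in the block of $c_n$, and
\[
Z_+=\{V\in Z:v_j=v_{j'}\text{ whenever $j$ and $j'$ are in the same block}\}.
\]
\end{lemma}

\begin{proof}
Define the blocks as the connected components of the graph on the classes with edges $\{c_n,j\}$, $(n,j)\in I_0$. A matrix in $Z$ whose rows are constant on blocks clearly lies in $Z_+$. Let $V\in Z_+$ satisfy $m_i(V)>0$ for all $i\in I_+$. Then $V\in\mathcal C$, and $m_i(V)=0$ exactly when $i\in I_0$. Such matrices form a nonempty open subset of $Z_+$. So both assertions follow once we prove that $v_j=v_{c_n}$ for all $(n,j)\in I_0$.

By \eqref{eq:I0} and Lemma~\ref{lem:stiemke}, there are $\lambda_i>0$ with
\begin{equation}\label{eq:dep}
\sum_{i\in I_0}\lambda_iA_i=0 .
\end{equation}
The family $(A_i)_{i\in I_0}$ has constant rank near $X$. Hence $\lambda$ extends to a smooth function of the design for which \eqref{eq:dep} continues to hold. Differentiate \eqref{eq:dep} in a direction $(\dot x_n)_n$ tangent to $\mathcal X$, and take the inner product with $V$. The terms containing $\dot\lambda_i$ vanish because $m_i(V)=0$. What remains is
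\[
\sum_nz_n\cdot\dot x_n=0,\qquad z_n=\sum_{j:\,(n,j)\in I_0}\lambda_{nj}(v_{c_n}-v_j).
\]
Without an intercept, this gives $z_n=0$. With an intercept, it shows that $z_n$ is a multiple of $e_1$. As $z_n\cdot x_n=0$ and $e_1\cdot x_n=1$, again $z_n=0$.

Suppose that $(n,j)\in I_0$ and $v_j\ne v_{c_n}$. Let $\Omega$ be the convex hull of the rows of $V$. Both $v_j$ and $v_{c_n}$ maximize the inner product with $x_n$ over $\Omega$. So this maximum is also attained at a vertex $v\ne v_{c_n}$ of $\Omega$. Let $\Sigma=\{j':v_{j'}=v\}$.

Add up the rows of \eqref{eq:dep} indexed by $\Sigma$. Consider first a sample $n'$ with $c_{n'}\in\Sigma$. Since $z_{n'}=0$ and $v$ is a vertex, every $j'$ with $(n',j')\in I_0$ lies in $\Sigma$. Such a sample contributes nothing to the sum. We are left with
\[
\sum_{n':\,c_{n'}\notin\Sigma}\omega_{n'}x_{n'}=0,\qquad
\omega_{n'}=\sum_{j'\in\Sigma:\,(n',j')\in I_0}\lambda_{n'j'}\ge0 .
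\]
The sample $n$ occurs here with $\omega_n>0$, because $m_{nj'}(V)=0$ for $j'\in\Sigma$.

Whenever $\omega_{n'}>0$, the point $v$ maximizes the inner product with $x_{n'}$ over $\Omega$, so $(v-v_{c_n})\cdot x_{n'}\ge0$. The last display forces equality for all these $n'$. But the corresponding columns are linearly dependent. By regularity there are more than $D$ of them and they span $\R^D$. Hence $v=v_{c_n}$, a contradiction.
\end{proof}

Let $r$ be the number of blocks. Overlap means $r=1$, and complete separation means $r=C$. Let $R_0$ be the orthogonal projection of $\R^C$ onto the vectors whose sum over each block is zero. Let $R_1$ be the orthogonal projection onto the vectors in $\ones^\perp$ that are constant on blocks. For $V\in Z$ put
\[
\norm V_\eps^2=\norm{R_0V}^2+\eps\norm{R_1V}^2 .
\]

\begin{theorem}[Orders of the eigenvalues, regular design]\label{thm:generic}
Let $X$ be regular. Uniformly over $0<\eps\le1$ and $W,V\in Z$ with $\norm{W-\mle}\le1$,
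\[
H_W[V]\asymp\norm V_\eps^2 .
\]
Thus $H_{\mle}$ has $D(C-r)$ eigenvalues of order $1$ and $D(r-1)$ eigenvalues of order $\eps$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:lp} and~\ref{lem:span} give $E_1=Z$. So $F_1=Z_+$, and $F_k=\{0\}$ for $k\ge2$. Lemma~\ref{lem:blocks} gives $\Pi_1V=R_1V$ and $\Pi_0V=R_0V$. Apply Theorem~\ref{thm:eig}.
\end{proof}

In other words, the sum $\sum_nQ^{(n)}\otimes x_nx_n\T$ is comparable, uniformly in $\eps$, to the single Kronecker product $(R_0+\eps R_1)\otimes\Id$. Its least eigenvalue on $Z$ is at least a constant times the least \emph{target} probability, although the least \emph{fitted} probability has order $\eps^{\max_i\alpha_i}$.

\section{Bounds on the condition number}\label{sec:cond}

Put $\overline Q=\sum_n\norm{x_n}^2Q^{(n)}$, evaluated at $\mle$. This is the partial trace of the Hessian over the features. Up to the weights $\norm{x_n}^2$, it is the class factor used in \cite{martens}. It is positive definite on $\ones^\perp$, so there is a coding $K_\eps$ with
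\[
K_\eps\T\,\overline Q\,K_\eps=\Id .
\]
For $i\in I$, let $\beta_i$ be the least $a_k$ such that $d_iz\T\in E_k$ for all $z\in\R^D$. Define
\[
\gamma=\max_{i\in I}\,(\beta_i-\alpha_i).
\]

\begin{theorem}[Best coding, arbitrary design]\label{thm:best}
We have $\kappa(K_\eps,\eps)\le D\inf_K\kappa(K,\eps)$, and
\[
\inf_K\kappa(K,\eps)\asymp\kappa(K_\eps,\eps)\asymp\eps^{-\gamma}.
\]
\end{theorem}

\begin{proof}
Write $H=H_{\mle}$ and $\mu=\max_{0\ne V\in Z}\tr(V\T\overline QV)/H[V]$. By the Cauchy--Schwarz inequality,
\[
H[V]=\sum_n\norm{(Q^{(n)})^{1/2}Vx_n}^2\le\tr(V\T\overline QV).
\]
(This is the reduction inequality of quantum information theory \cite{horodecki}.) For $V=K_\eps S$ the right side is $\norm S^2$, so $\kappa(K_\eps,\eps)\le\mu$.

Let $K$ be any coding, and let $\lambda\le\Lambda$ be the extreme eigenvalues of $S\mapsto H[KS]$. For $s\in\R^{C-1}$,
\[
(Ks)\T\overline Q(Ks)=\sum_{l=1}^DH[Kse_l\T]\le D\Lambda\norm s^2 .
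\]
Apply this to the columns of $S$. For $V=KS$ it gives $\tr(V\T\overline QV)\le D\Lambda\norm S^2\le D(\Lambda/\lambda)H[V]$. Hence $\mu\le D\kappa(K,\eps)$.

It remains to show that $\mu\asymp\eps^{-\gamma}$. By Lemma~\ref{lem:var} and Theorem~\ref{thm:eig},
\[
\tr(V\T\overline QV)\asymp\sum_{i\in I}\sum_{l=1}^D\eps^{\alpha_i}\ip{d_ie_l\T}{V}^2,
\qquad
\max_{0\ne V\in Z}\frac{\ip AV^2}{H[V]}\asymp\sum_k\eps^{-a_k}\norm{\Pi_kA}^2\quad(A\in Z).
\]
For $A=d_ie_l\T$, the maximum over $l$ of the last sum has order $\eps^{-\beta_i}$. Therefore $\mu\asymp\max_i\eps^{\alpha_i-\beta_i}=\eps^{-\gamma}$.
\end{proof}

Every positive value of $\gamma$ occurs. Take $C=D=2$, ordinary smoothing, $a>1$, and the samples $(1,0)$, $(a,1)$, $(-a,1)$ with labels $1,1,2$. The data are completely separated. Writing $w_1-w_2=(s,t)$, the program \eqref{eq:lp} minimizes $s$ subject to $s\ge1$ and $as\pm t\ge1$. Hence $W^*$ corresponds to $(s,t)=(1,0)$, and its margins are $1,a,a$. The two eigenvalues have orders $\eps$ and $\eps^a$, and $\gamma=a-1$. Regularity excludes this behavior.

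\begin{theorem}[Condition number, regular design]\label{thm:main}
Let $X$ be regular.
\begin{enumerate}
\item For a fixed coding $K$, we have $\kappa(K,\eps)\asymp1$ if the data overlap or are completely separated, and $\kappa(K,\eps)\asymp1/\eps$ if they are quasi-completely separated. Here the constants also depend on $K$.
\item In all three cases, $\sup_{0<\eps\le1}\kappa(K_\eps,\eps)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For fixed $K$ we have $\norm{KS}\asymp\norm S$. Both orders in Theorem~\ref{thm:generic} occur exactly when $1<r<C$, which proves the first statement.

For the second, take a coding $K_0$ with $K_0\T K_0=\Id$ and put $K=(R_0+\eps^{-1/2}R_1)K_0$. Then $\norm{KS}_\eps=\norm S$, so $\kappa(K,\eps)\lesssim1$ by Theorem~\ref{thm:generic}. Now apply the first inequality of Theorem~\ref{thm:best}.
\end{proof}

For two classes $r$ equals $1$ or $C$, so the condition number is bounded for almost every design. With three classes, quasi-complete separation can occur on an open set of designs. An example is $D=1$ with labels $1,2,3$ and $x_1,x_2>0>x_3$, where $\mathcal C=\{V\in Z:v_1=v_2\ge v_3\}$. Under quasi-complete separation, the best step size in a fixed coding gives a local contraction factor $\theta$ with $1-\theta\asymp\eps$.

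\section{Convergence rate under gradient descent}\label{sec:gd}

The coding $K_\eps$ depends on the unknown $\mle$. We replace it by one that is computed from the current iterate. Define the $C\times C$ matrix
\[
M(W)=\sum_{i\in I}(y_i+\eps p_i)\,d_id_i\T .
\]
This is the Laplacian of a weighted graph on the classes. The graph is connected, since $c_1$ is joined to every other class. Let $M^+$ denote the pseudoinverse, put $\rho=\max_n\norm{x_n}$, and consider
\begin{equation}\label{eq:gd}
W^{(0)}=0,\qquad W^{(k+1)}=W^{(k)}-\eta\,M(W^{(k)})^+\nabla L_\eps(W^{(k)}),\qquad\eta=\frac1{C\rho^2}.
\end{equation}
This is the step \eqref{eq:step} in a coding with $K\T MK=\Id$. Beyond the gradient it costs $O(NC+C^3+C^2D)$ operations. It requires no knowledge of the type of separation or of the blocks.

\begin{theorem}[Global rate]\label{thm:gd}
Let $X$ be regular. There are $a>0$ and $\theta\in(0,1)$, independent of $\eps\in(0,1/2]$, such that
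\[
\norm{W^{(k)}-\mle}\le\theta^{\,k-a\log(1/\eps)}\qquad\text{for all }k\ge a\log(1/\eps).
\]
\end{theorem}

For $W\in Z$ we use the abbreviations
\[
g=\nabla L_\eps(W),\qquad\Delta=M(W)^+g,\qquad\nu^2=\ip g\Delta,\qquad\delta=L_\eps(W)-L_\eps(\mle).
\]
The first lemma holds for every design. As in \cite{bach}, it uses the fact that a bounded change of the logits changes the probabilities by a bounded factor.

\begin{lemma}\label{lem:descent}
For all $W\in Z$ we have $\norm\Delta\lesssim1$ and $L_\eps(W-\eta\Delta)\le L_\eps(W)-\eta\nu^2/2$.
\end{lemma}

\begin{proof}
By \eqref{eq:loss} and Lemma~\ref{lem:laplace}, for any classes $j,j'$,
\[
\norm{\Delta\T(e_j-e_{j'})}\le\rho\sum_i(y_i+\eps p_i)\,\big|(e_j-e_{j'})\T M^+d_i\big|\le(C-1)\rho .
\]
Since $\Delta\in Z$, this bounds $\norm\Delta$. It also shows that along the step each difference of two logits of a sample changes by at most $\eta(C-1)\rho^2=1-1/C$. So each $y_i$ grows by a factor of at most $e^{1-1/C}\le C$. By \eqref{eq:sandwich}, for $0\le t\le\eta$,
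\[
H_{W-t\Delta}[\Delta]\le C\sum_iy_i(W)\,m_i(\Delta)^2\le C\rho^2\tr(\Delta\T M\Delta)=\nu^2/\eta .
\]
Taylor's theorem completes the proof.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $X$ be regular. Uniformly over $0<\eps\le1/2$ and $W\in Z$ with $L_\eps(W)\le N\log C$,
\begin{align}
\delta&\lesssim\nu^2+\eps(1+\norm W),\label{eq:far}\\
\min\{\delta,\eps\}&\lesssim\nu^2,\label{eq:near}\\
\eps\min\{1,\norm{W-\mle}^2\}&\lesssim\delta.\label{eq:growth}
\end{align}
\end{lemma}

\begin{proof}
Let $\Gamma_n=\sum_{j:\,(n,j)\in I_+}y_{nj}$ and $\Gamma=\sum_n\Gamma_n\le N$. For $i\in I_0$ the vector $d_i$ lies in the range of $R_0$. The pairs in $I_+$ have total weight at most $\Gamma+N\eps$ in $M$. Thus $M\lesssim R_0+(\Gamma+\eps)R_1$ as forms on $\ones^\perp$. Inverting gives
\begin{equation}\label{eq:nu}
\nu^2\gtrsim\norm{R_0g}^2+\frac{\norm{R_1g}^2}{\Gamma+\eps}.
\end{equation}
Lemma~\ref{lem:blocks} gives $W^*=R_1W^*$, and so
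\[
\Gamma\le\sum_iy_i\alpha_i=\eps\ip B{W^*}-\ip{R_1g}{W^*}\lesssim\eps+\nu\sqrt{\Gamma+\eps}.
\]
It follows that
\begin{equation}\label{eq:Gamma}
\Gamma\lesssim\nu^2+\eps .
\end{equation}

We now prove \eqref{eq:far}. We have $L_\eps=(1-\eps)L_0+\eps L_1$ with $L_1\ge0$, so $L_0(W)\le2N\log C$. In particular $1-\Gamma_n\ge y^{(n)}_{c_n}\ge C^{-2N}$. Recall that $\Pi_0W=R_0W$. For the function $f_0$ on $Z_0$ defined in \eqref{eq:f0},
\[
L_0(W)=f_0(R_0W)-\sum_n\log(1-\Gamma_n),\qquad
\nabla f_0(R_0W)=-\sum_{i=(n,j)\in I_0}\frac{y_i}{1-\Gamma_n}A_i .
\]
Consequently
\[
0\le L_0(W)-f_0(R_0W)\lesssim\Gamma,\qquad\norm{\nabla f_0(R_0W)-R_0g}\lesssim\Gamma+\eps .
\]
The point $R_0W$ lies in the compact convex set $\{f_0\le2N\log C\}$, on which $f_0$ is strongly convex. Hence
\[
f_0(R_0W)-\min f_0\lesssim\norm{\nabla f_0(R_0W)}^2\lesssim\norm{R_0g}^2+\Gamma+\eps .
\]
Also $L_\eps(W)=L_0(W)+\eps\ip BW$ and $L_\eps(\mle)\ge(1-\eps)\min f_0$. Together these give
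\[
\delta\lesssim\norm{R_0g}^2+\Gamma+\eps(1+\norm W).
\]
Now \eqref{eq:far} follows from \eqref{eq:nu} and \eqref{eq:Gamma}.

For the other two estimates let $V=W-\mle$, which we may assume is nonzero. Put $\tau=\min\{1,\sqrt\eps/\norm V_\eps\}$. Since $\norm V_\eps\ge\sqrt\eps\norm V$, we have $\norm{\tau V}\le1$. So Theorem~\ref{thm:generic} applies on the segment from $\mle$ to $\mle+\tau V$. Integrating the Hessian along this segment, and using convexity beyond it, we get
\begin{equation}\label{eq:segment}
\ip gV\gtrsim\tau\norm V_\eps^2,\qquad\delta\gtrsim\tau^2\norm V_\eps^2=\min\{\eps,\norm V_\eps^2\}.
\end{equation}
The second inequality proves \eqref{eq:growth}.

To prove \eqref{eq:near} we may assume $\nu^2\le\eps$. Then $\Gamma\lesssim\eps$ by \eqref{eq:Gamma}. By \eqref{eq:nu} and the Cauchy--Schwarz inequality, $\ip gV\lesssim\nu\norm V_\eps$. Comparison with \eqref{eq:segment} yields $\nu\gtrsim\min\{\sqrt\eps,\norm V_\eps\}$. If $\norm V_\eps\ge\sqrt\eps$, this says $\eps\lesssim\nu^2$. Otherwise $\delta\le\ip gV\lesssim\nu\norm V_\eps\lesssim\nu^2$.
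\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
By Lemma~\ref{lem:descent} the loss never increases from $L_\eps(0)=N\log C$, and $\norm{W^{(k)}}\lesssim k$. So Lemma~\ref{lem:gap} applies to every iterate. Let $\delta_k$ be the value of $\delta$ at $W^{(k)}$. There are constants $b\in(0,1)$ and $b'>0$ such that
\[
\delta_{k+1}\le(1-b)\delta_k+b'\eps(1+k),\qquad\delta_{k+1}\le\delta_k-b\min\{\delta_k,\eps\}.
\]
The first inequality gives $\delta_k\lesssim(1-b)^k+\eps(1+k)$. Since $\ell\ge\log2$, we have $\delta_k\lesssim\eps\ell$ at $k=\lceil\ell/b\rceil$. By the second inequality, each further step lowers $\delta_k$ by at least $b\eps$ as long as $\delta_k>\eps$. Hence $\delta_{k_0}\le\eps$ for some $k_0=O(\ell)$, and $\delta_k\le\eps(1-b)^{k-k_0}$ for all $k\ge k_0$. By \eqref{eq:growth},
\[
\min\{1,\norm{W^{(k)}-\mle}^2\}\lesssim(1-b)^{k-k_0}.
\]
The theorem follows with $\theta=\sqrt{1-b}$ and $a$ sufficiently large.
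\end{proof}

Thus accuracy $\xi\in(0,1)$ is reached in $O(\log(1/\eps)+\log(1/\xi))$ steps. Unless the data overlap, $W^*\ne0$ and $\norm{\mle}\sim\ell\norm{W^*}$ by Theorem~\ref{thm:limit}. The delay of order $\log(1/\eps)$ is then necessary for every method that starts at the origin and takes steps whose length is bounded independently of $\eps$.

\appendix
\section*{Appendix: auxiliary lemmas}

The following facts are standard.

\begin{lemma}[Variance bounds]\label{lem:var}
Let $y$ be a probability vector and $Q=\diag(y)-yy\T$. For every vector $u$ and every index $c$,
\[
y_c\sum_{j\ne c}y_j(u_c-u_j)^2\le u\T Qu\le\sum_{j\ne c}y_j(u_c-u_j)^2 .
\]
\end{lemma}

\begin{proof}
We have $u\T Qu=\sum_{j<j'}y_jy_{j'}(u_j-u_{j'})^2=\min_h\sum_jy_j(u_j-h)^2$. For the lower bound keep the pairs that contain $c$. For the upper bound take $h=u_c$.
\end{proof}

\begin{lemma}[Stiemke; see {\cite[Lemma 1]{sablica}}]\label{lem:stiemke}
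Let $(A_i)$ be a finite family in a Euclidean space. Suppose that every $V$ with $\ip{A_i}V\ge0$ for all $i$ has $\ip{A_i}V=0$ for all $i$. Then $\sum_i\lambda_iA_i=0$ for some numbers $\lambda_i>0$.
\end{lemma}

\begin{lemma}[Potentials on a graph]\label{lem:laplace}
Let $M=\sum_i\omega_id_id_i\T$, with all $\omega_i>0$, be the Laplacian of a connected multigraph on $C$ vertices. For any vertices $j,j'$,
\[
\sum_i\omega_i\,\big|(e_j-e_{j'})\T M^+d_i\big|\le C-1 .
\]
\end{lemma}

\begin{proof}
The vector $u=M^+d_i$ satisfies $Mu=d_i$. At each vertex other than the two ends of edge $i$, its value is therefore a weighted mean of the neighboring values. By connectedness, the maximum and the minimum of $u$ are attained at these two ends. Hence $|u_j-u_{j'}|\le d_i\T M^+d_i$. Finally $\sum_i\omega_id_i\T M^+d_i=\tr(MM^+)=C-1$, which is Foster's identity.
\end{proof}

\end{document}
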